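# Simultaneous recovery of multiple Gaussian sequences: a leave-one-out approach

Claude

*Autonomous unpublished manuscript*

**Summary.** Koudstaal and Yao (2018) showed that a Stein estimator which pools $n$ Gaussian sequences recovers every one of them with the conditional risk of the linear oracle, to first order and almost surely. We give a short, self-contained proof. An identity for the error in the Stein weight separates shrinking too much from shrinking too little. Once the sequence being recovered is left out of the pool, the first error is bounded by inverse moments of a $\chi^2$-variable and the second by Markov's inequality. The argument needs neither the conditional concentration lemma nor the componentwise oracle inequality of the original. It also gives a two-sided conclusion and lowers the constant 12 in the threshold to 1, the smallest value that is valid throughout the model.

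*Keywords*: Conditional risk; Empirical Bayes; Gaussian sequence model; Leave-one-out; Simultaneous recovery; Stein estimation

## 1. Introduction

Many questions about estimating a function reduce to questions about a sequence of normal means; see Tsybakov (2009) for an account. To treat a sample of curves in the same way, Koudstaal and Yao (2018), henceforth KY, studied the model

$$
Y_{ik}=\theta_{ik}+m^{-1/2}z_{ik},\qquad i=1,\dots,n,\quad k\in\mathbb N, \tag{1}
$$

in which $\theta_{ik}\sim N(0,\lambda_k)$ and $z_{ik}\sim N(0,1)$ are all independent. An oracle who knows the variances would multiply $Y_{ik}$ by $\lambda_k/(\lambda_k+1/m)$. KY learn this weight from $\|Y_{\cdot k}\|^2=\sum_{j\le n}Y_{jk}^2$, taking

$$
\hat\theta_{ik}=a_kY_{ik},\qquad 
a_k=\begin{cases}\left\{1-(1+2\delta)\dfrac{n/m}{\|Y_{\cdot k}\|^2}\right\}_+, & k\le m,\\[2mm] 0,& k>m.\end{cases} \tag{2}
$$

Their main result, theorem 2 of that paper, concerns the risk conditional on $\boldsymbol\theta_i=(\theta_{ik})_{k\in\mathbb N}$. It says that the largest ratio of this risk to the oracle's, over the whole sample, tends to 1 almost surely.

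The ingredients of estimator (2) have a long history. The shrinkage rule goes back to James and Stein (1961). Efron and Morris (1972, 1973) studied its risk in individual components and analysed it through the error in the estimated Bayes weight, a viewpoint that we borrow. For Stein rules with raised thresholds, analysed by $\chi^2$ tail bounds, see Cai (1999) and Cavalier and Tsybakov (2002). Those oracle inequalities bound the risk summed over a block, which here means summed over $i$, so they do not control each sequence.

The contribution of this paper is a simpler proof of the theorem of KY. We bound the distance between the estimator and the oracle estimator, and let the triangle inequality compare their risks. The tools are standard: leaving one observation out, the exponential bound of Chernoff (1952), and the moment-generating function of a weighted $\chi^2$-sum, as used by Laurent and Massart (2000). The saving comes from treating the two signs of the weight error separately.

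Section 2 states one lemma and the theorem, and compares the argument with that of KY. Section 3 records three by-products. Proofs are collected in Section 4, where Sections 4.1 and 4.2 contain the entire proof of the theorem.

## 2. Simultaneous recovery by pooled Stein estimation

### 2.1. Setting and notation

We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ if also $y\lesssim x$. Let $\lambda_{(1)}\ge\dots\ge\lambda_{(m)}$ be the first $m$ variances in decreasing order. The assumptions are those of KY: for fixed $\alpha>0$ and $\gamma_2\ge\gamma_1>0$,

$$
\lambda_{(k)}\asymp k^{-(2\alpha+1)}\ \ (k\le m),\qquad \lambda_k\asymp k^{-(2\alpha+1)}\ \ (k>m),\qquad m^{\gamma_1}\lesssim n\lesssim m^{\gamma_2}. \tag{3}
$$

The variances may depend on $m$, but the implied constants may not. Limits are taken as $m\to\infty$, uniformly over the admissible $n$. Almost sure statements hold however the models for different $(m,n)$ are placed on one probability space.

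Put $\beta=1/(2\alpha+1)$ and

$$
b_k=\frac1{1+m\lambda_k},\qquad w_k=1-b_k=m\lambda_kb_k,\qquad N=\sum_{k=1}^\infty w_k .
$$

The oracle estimator is $\hat\theta^{\rm o}_{ik}=w_kY_{ik}$. With $\mathbf E_i=\mathbf E(\cdot\mid\boldsymbol\theta_i)$ and $\mathbf P_i=\mathbf P(\cdot\mid\boldsymbol\theta_i)$, the conditional risks are

$$
\mathcal R_i=\mathbf E_i\|\hat{\boldsymbol\theta}_i-\boldsymbol\theta_i\|^2,\qquad 
\mathcal R_i^*=\mathbf E_i\|\hat{\boldsymbol\theta}{}^{\rm o}_i-\boldsymbol\theta_i\|^2=\sum_{k=1}^\infty\left(b_k^2\theta_{ik}^2+\frac{w_k^2}{m}\right), \tag{4}
$$

where the norm is that of $l_2$. Since $b_k\lambda_k=w_k/m$, the average oracle risk is

$$
\mathcal R=\mathbf E\mathcal R_i^*=\frac Nm=\sum_{k=1}^\infty\frac{\lambda_k/m}{\lambda_k+1/m}.
$$

Throughout, $g_{ik}=\theta_{ik}/\lambda_k^{1/2}$, $t=1+2\delta$, $\zeta\sim N(0,1)$ and $V\sim\chi^2_{n-1}$.

### 2.2. Distance to the oracle by leaving one sequence out

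Standardize the observations and split each pooled sum of squares:

$$
X_{ik}=(mb_k)^{1/2}Y_{ik}\sim N(0,1),\qquad T_k=\sum_{j\le n}X_{jk}^2=X_{ik}^2+V_{ik}.
$$

Here $V_{ik}\sim\chi^2_{n-1}$ is independent of the effects and the noise of sequence $i$. For $k\le m$, definition (2) reads $a_k=(1-b_k\,tn/T_k)_+$, so that

$$
w_k-a_k=\min\left\{w_k,\ b_k\left(\frac{tn}{T_k}-1\right)\right\}. \tag{5}
$$

If $T_k\le tn$, the estimator shrinks at least as much as the oracle, and replacing $T_k$ by $V_{ik}$ can only enlarge the error. This removes its dependence on sequence $i$. If $T_k>tn$, the estimator shrinks too little, but the raised threshold makes this rare. These two observations lead to the following bound for

$$
D_i=\mathbf E_i\|\hat{\boldsymbol\theta}_i-\hat{\boldsymbol\theta}{}^{\rm o}_i\|^2 .
$$

**Lemma 1.** In model (1), let the $\lambda_k$ be positive and summable, $n\ge6$ and $0<\delta<\frac12$. Then

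$$
D_i\le\rho^2\mathcal R_i^*+\rho\,\mathcal R+qW_i,\qquad i=1,\dots,n, \tag{6}
$$

where

$$
\rho=\max\left[\{\mathbf E(tn/V-1)^2\}^{1/2},\ \sup_{k>m}m\lambda_k\right],\qquad q=t^{n/2}e^{-n\delta},\qquad W_i=\frac1m\sum_{k\le m}\mathbf E_i\big(X_{ik}^2e^{\delta X_{ik}^2}\big).
$$

### 2.3. Adaptivity of the conditional risks

In inequality (6), $\rho$ and $q$ are small and non-random, and each moment of $W_i$ stays bounded as $\delta\to0$. Because $n$ is polynomial in $m$, moment bounds are enough to pass to the maximum over the sample.

**Theorem 1.** Assume model (1) and conditions (3), and let $\delta=c\{\log(m)/n\}^{1/2}$ for a fixed $c\ge1$. Then $\mathcal R\asymp m^{-2\alpha/(2\alpha+1)}$ and, almost surely,

$$
\max_{i\le n}\left|\frac{\mathcal R_i^*}{\mathcal R}-1\right|\to0, \tag{7}
$$

$$
\max_{i\le n}\left|\frac{\mathcal R_i}{\mathcal R_i^*}-1\right|\to0. \tag{8}
$$

Theorem 2 of KY asserts the same order for $\mathcal R$, together with $\max_i\mathcal R_i^*/\mathcal R\to1$ and $\max_i\mathcal R_i/\mathcal R_i^*\to1$ almost surely, when $c^2=4(\kappa+1)$ and $\kappa\ge2$. It therefore follows from the case $c^2\ge12$.

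### 2.4. Comparison with the original argument

As set out in their article, the route of KY to the risk ratio has three stages.

(a) Their lemma 1 gives two-sided concentration of the $\|Y_{\cdot k}\|^2$ under each conditional law, at the cost of a random factor $\exp(\delta\max_{k\le m}g_{ik}^2)$.

(b) Their theorem 1 converts this into a componentwise oracle inequality. Its remainder involves $\max(1,g_{ik}^2)$, $\min(\lambda_k,\delta/m)$ and the square root of a conditional probability.

(c) An expanded form of their theorem 2 controls the sum of these remainders uniformly in $i$.

The details are in their on-line supplement, whose proofs we have not examined. We know of no other proof.

Here lemma 1 and one application of Jensen's inequality replace all three stages. There is no lower tail bound for $T_k$ and no maximum over co-ordinates. No cross-term between the weight error and the oracle's error has to be estimated. The main remainders sum directly to multiples of $\mathcal R_i^*$ and $\mathcal R$, without use of the decay rate. The step common to both routes is concentration of the oracle risk, statement (7).

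## 3. Extension to correlated effects and further consequences

Nothing in this section is needed for theorem 1.

### 3.1. Recovery in a general basis

Lemma 1 treats one co-ordinate at a time, so dependence across $k$ affects only statement (7).

**Proposition 1.** Let the $\boldsymbol\theta_i$ be independent copies of a centred Gaussian sequence with variances $\lambda_k$, independent of the noise. Let $\Gamma_m$ be the correlation matrix of its first $m$ co-ordinates. If the operator norm satisfies $\|\Gamma_m\|\lesssim m^{\beta'}$ for some $\beta'<\beta$, then theorem 1 remains true.

The correlation condition in theorem 7 of KY bounds the absolute row sums of $\Gamma_m$ by $O(m^{\beta/2})$, so it is covered by $\beta'=\beta/2$.

### 3.2. The smallest admissible threshold

KY obtained $c^2=12$ as the smallest constant for which their bound works without knowledge of $\alpha$. For the estimator itself, the smallest constant that works for all $\alpha$, $\gamma_1$ and $\gamma_2$ is $c=1$.

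**Proposition 2.** In the setting of theorem 1, take instead $0<c<1$ and $n=\lceil m^\gamma\rceil$, where $\alpha,\gamma>0$ satisfy $c^2+5\gamma/2<2\alpha/(2\alpha+1)$. Then $\min_{i\le n}\mathcal R_i/\mathcal R_i^*\to\infty$ almost surely.

### 3.3. Componentwise risks

The intermediate results of KY are of interest in their own right, and they also have short proofs.

**Proposition 3.** In model (1), let $n\ge2$, $0<\delta<\frac12$, $k\le m$ and $A=\{|T_k/n-1|>\delta\}$. Then $\mathbf P_i(A)\le3\exp(\delta g_{ik}^2-n\delta^2/6)$ and

$$
\mathbf E_i(\hat\theta_{ik}-\theta_{ik})^2-\mathbf E_i(\hat\theta^{\rm o}_{ik}-\theta_{ik})^2
\le\max(1,g_{ik}^2)\left[\frac{6}{1-\delta}\min\left(\lambda_k,\frac\delta m\right)+\{3\mathbf P_i(A)\}^{1/2}\left(\lambda_k+\frac1m\right)\right].
$$

This implies their lemma 1 and their theorem 1. The constants $3(6+\delta)/(1-\delta)$ and $\sqrt{24}+4\sqrt{12}$ of the latter become $6/(1-\delta)$ and $\sqrt3$.

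## 4. Supplementary material: proofs

### 4.1. Proof of lemma 1

Let $k\le m$. The right-hand side of identity (5) is non-negative if $T_k\le tn$ and lies in $(-b_k,0)$ otherwise. Since $V_{ik}\le T_k$,

$$
(w_k-a_k)^2\le\min\{w_k^2,\ b_k^2(tn/V_{ik}-1)^2\}+b_k^2\,\mathbf 1(V_{ik}>tn-X_{ik}^2). \tag{9}
$$

Average over $V_{ik}$, holding sequence $i$ fixed. The first term has mean at most $h_k^2$, where $h_k=\min(w_k,\rho b_k)$. For the second, put $s=\delta/t\le\delta$, so that $1-2s=1/t$. Markov's inequality gives, for every real $x$,

$$
\mathbf P(V>tn-x^2)\le e^{sx^2-stn}\,\mathbf Ee^{sV}=e^{sx^2-n\delta}\,t^{(n-1)/2}\le q\,e^{\delta x^2}.
$$

Now multiply by $Y_{ik}^2$ and apply $\mathbf E_i$. As $\mathbf E_iY_{ik}^2=\theta_{ik}^2+1/m$ and $b_k^2Y_{ik}^2\le X_{ik}^2/m$,

$$
\mathbf E_i\{(w_k-a_k)^2Y_{ik}^2\}\le h_k^2\theta_{ik}^2+\frac{h_k^2}m+\frac qm\,\mathbf E_i\big(X_{ik}^2e^{\delta X_{ik}^2}\big). \tag{10}
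$$

For $k>m$ we have $a_k=0$ and $w_k=m\lambda_kb_k\le\rho b_k$. Thus $w_k-a_k=h_k$, and inequality (10) holds without its last term.

Sum over $k$, using $h_k^2\le\rho^2b_k^2$ in the first term and $h_k^2\le\rho w_k$ in the second. By expression (4) and $\mathcal R=N/m$, this gives inequality (6). $\square$

### 4.2. Proof of theorem 1

*Step 1: the non-random quantities.* We have $w_k\asymp\min(1,m\lambda_k)$, and $N$ is unchanged by reordering the variances. Hence

$$
N\asymp\sum_{k\ge1}\min(1,mk^{-1/\beta})\asymp m^\beta,\qquad \mathcal R\asymp m^{\beta-1}=m^{-2\alpha/(2\alpha+1)}.
$$

Since $n\gtrsim m^{\gamma_1}$, we have $\delta\to0$ and $t\to1$. The inverse moments of the $\chi^2_{n-1}$-distribution give

$$
\mathbf E\left(\frac{tn}V-1\right)^2=\frac{t^2n^2}{(n-3)(n-5)}-\frac{2tn}{n-3}+1\to0.
$$

Also $\sup_{k>m}m\lambda_k\lesssim m^{-2\alpha}$, so $\rho\to0$. Finally $\log q=(n/2)\{\log(1+2\delta)-2\delta\}=-\{1+o(1)\}n\delta^2$, that is,

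$$
q=m^{-c^2+o(1)}. \tag{11}
$$

*Step 2: the random quantities.* By expression (4),

$$
\frac{\mathcal R_i^*}{\mathcal R}-1=\frac1N\sum_kw_kb_k(g_{ik}^2-1)=\frac{Z_i}{N^{1/2}},\qquad Z_i=\sum_ku_k(g_{ik}^2-1), \tag{12}
$$

where $u_k=w_kb_k/N^{1/2}$ satisfies $\sum_ku_k^2\le1$. For $|x|\le\frac14$,

$$
\mathbf Ee^{x(\zeta^2-1)}=e^{-x}(1-2x)^{-1/2}\le e^{2x^2}.
$$

Independence and Fatou's lemma therefore give $\mathbf Ee^{\pm Z_i/4}\le e^{1/8}$. For fixed $p\ge1$, as soon as $p\delta\le\frac14$, Jensen's inequality gives

$$
\mathbf EW_i^p\le\mathbf E\big(|\zeta|^{2p}e^{p\delta\zeta^2}\big)\le\mathbf E\big(|\zeta|^{2p}e^{\zeta^2/4}\big)<\infty .
$$

So every moment of $|Z_i|+W_i$ is bounded for large $m$. By Markov's inequality and a union bound,

$$
\mathbf P\Big\{\max_{i\le n}(|Z_i|+W_i)>m^{\beta/4}\Big\}\lesssim n\,m^{-p\beta/4}.
$$

If $p\beta/4>2\gamma_2+1$, this is summable over all admissible pairs $(m,n)$. By the Borel–Cantelli lemma, almost surely $\max_i(|Z_i|+W_i)\le m^{\beta/4}$ for all large $m$. Since $N^{1/2}\asymp m^{\beta/2}$, equation (12) yields statement (7).

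*Step 3: conclusion.* The triangle inequality for the norm $(\mathbf E_i\|\cdot\|^2)^{1/2}$ gives

$$
\big|\mathcal R_i^{1/2}-(\mathcal R_i^*)^{1/2}\big|\le D_i^{1/2}.
$$

Almost surely, for all large $m$, step 2 gives $\min_i\mathcal R_i^*\ge\mathcal R/2$ and $\max_iW_i\le m^{\beta/4}$. Lemma 1 then shows that

$$
\max_{i\le n}\left\{\left(\frac{\mathcal R_i}{\mathcal R_i^*}\right)^{1/2}-1\right\}^2\le\max_{i\le n}\frac{D_i}{\mathcal R_i^*}\le\rho^2+2\rho+\frac{2q\,m^{\beta/4}}{\mathcal R}.
$$

By step 1, $\rho\to0$ and the last term is $m^{1-c^2-3\beta/4+o(1)}$, which tends to 0 because $c\ge1$. This proves statement (8). $\square$

### 4.3. Proof of proposition 1

Independence of the effects across $k$ was used only to bound the sum in equation (12). Split that sum at $k=m$.

Let $H=\operatorname{diag}(w_kb_k)_{k\le m}$, and let $\mu_j\ge0$ be the eigenvalues of $H^{1/2}\Gamma_mH^{1/2}$. The part with $k\le m$ is distributed as $N^{-1}\sum_j\mu_j(\zeta_j^2-1)$, with independent standard normal $\zeta_j$. Since $\sum_j\mu_j=\operatorname{tr}H\le N$ and $\max_j\mu_j\le\|\Gamma_m\|$, we have $\sum_j\mu_j^2\le N\|\Gamma_m\|$. The calculation for $Z_i$ shows that, for each $p$, this part has $L^p$-norm

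$$
O\{(\|\Gamma_m\|/N)^{1/2}\}=O(m^{-(\beta-\beta')/2}).
$$

By Minkowski's inequality, the part with $k>m$ has $L^p$-norm

$$
O\Big(N^{-1}\sum_{k>m}m\lambda_k\Big)=O(m^{1-2\alpha-\beta})=O(m^{-4\alpha^2\beta}).
$$

Both exponents are negative and free of $p$. Markov's inequality with large $p$ and the Borel–Cantelli lemma give statement (7) as before. The rest of the proof is unchanged. $\square$

### 4.4. Proof of proposition 2

If $k\le m$ and $V_{ik}\ge tn+1$, identity (5) gives $a_k-w_k\ge b_k/(tn+1)$. This event is independent of sequence $i$. Using $\mathbf E_iY_{ik}^2\ge1/m$ and $b_k^2\ge1-2w_k$, we obtain

$$
D_i\ge\left(1-\frac{2N}m\right)\frac{\mathbf P(V\ge tn+1)}{(tn+1)^2}.
$$

The density $f$ of $V$ decreases beyond $n-3$, and $f(n)\asymp n^{-1/2}$ by Stirling's formula. Therefore

$$
\mathbf P(V\ge tn+1)\ge f(tn+2)=f(n)\,(t+2/n)^{(n-3)/2}e^{-n\delta-1}\gtrsim n^{-1/2}q .
$$

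Equation (11) and statement (7) hold for every $c>0$. Thus $\min_iD_i\ge m^{-c^2-5\gamma/2+o(1)}$, and the condition on $\alpha$ and $\gamma$ gives $\min_iD_i/\mathcal R_i^*\to\infty$ almost surely. The claim follows from $\mathcal R_i^{1/2}\ge D_i^{1/2}-(\mathcal R_i^*)^{1/2}$. $\square$

### 4.5. Proof of proposition 3

Drop the subscripts from the variables. Since $X=w^{1/2}g+b^{1/2}z$ and $w+b=1$, we have $V\le T\le g^2+z^2+V$. Under $\mathbf P_i$, $z^2+V\sim\chi^2_n$. The exponential Markov inequality, with parameters $\delta/\{2(1+\delta)\}$ and $-\delta/\{2(1-\delta)\}$ respectively, gives

$$
\mathbf P_i\{T>(1+\delta)n\}\le e^{\delta g^2-n\delta/2}(1+\delta)^{n/2}\le e^{\delta g^2-n\delta^2/6},
$$

$$
\mathbf P_i\{T<(1-\delta)n\}\le e^{n\delta/2}(1-\delta)^{(n-1)/2}\le\sqrt2\,e^{-n\delta^2/4}.
$$

Here we used $\log(1+\delta)\le\delta-\delta^2/3$ and $\log(1-\delta)\le-\delta-\delta^2/2$. Adding the two bounds proves the first claim.

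Put $M=\max(1,g^2)$ and $v=\lambda+1/m$. Then $\mathbf E_iY^2\le Mv$ and $\mathbf E_i(wY-\theta)^2\le Mwbv\le Mv/4$. Off the event $A$, identity (5) gives $0\le w-a\le r$, where $r=\min\{w,3\delta b/(1-\delta)\}\le1$. Expanding the square and using the Cauchy–Schwarz inequality,

$$
\mathbf E_i\{(aY-\theta)^2\mathbf 1_{A^{\rm c}}\}-\mathbf E_i(wY-\theta)^2\le(r^2+r)Mv\le2rMv\le\frac{6M}{1-\delta}\min\left(\lambda,\frac\delta m\right).
$$

The error $aY-\theta$ is a convex combination of $m^{-1/2}z$ and $-\theta$, so its square is at most $\theta^2+z^2/m$. As $\mathbf Ez^4=3$,

$$
\mathbf E_i\{(aY-\theta)^2\mathbf 1_A\}\le\theta^2\mathbf P_i(A)+\{3\mathbf P_i(A)\}^{1/2}/m\le Mv\{3\mathbf P_i(A)\}^{1/2}.
$$

Adding the last two displays proves the second claim. $\square$
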